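# THE PRICE OF HIDDEN BOUNDARIES: LIMITS OF KNOWLEDGE IN ADAPTIVE CONTINUAL LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A continual learner that keeps meeting the same tasks should end up with a good model for each of them. Existing theory derives such knowledge from a regret bound. With $T$ samples, $k$ segments and $m$ recurring tasks, this gives an error of about $\sqrt{k/T}$. However, regret also charges for the delay in noticing each switch, and a learner that looks back over the whole stream suffers no delay. In this work, we determine how much hindsight helps. For fixed $m$ and at least polylogarithmic $k$, we show that the worst-case minimax knowledge error is
$$\sqrt{k/T}\cdot\min\{k,T/k\}^{-\varepsilon}\qquad\text{with}\qquad\varepsilon=2^{-\Theta(m)}.$$
Knowledge is therefore polynomially easier than prediction, but the advantage disappears exponentially fast in the number of tasks. The result also measures the value of task boundaries. At switching rate $\rho$, the error that survives unlimited data is of order $\rho$ when boundaries are given, and $\rho^{1/2+2^{-\Theta(m)}}$ when they are hidden. The upper bound holds for every bounded loss on a finite model class. The lower bound already holds for predicting a coin.

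## 1 INTRODUCTION

Continual learning (CL) studies learners that face a changing sequence of tasks. In task-free CL [Aljundi et al., 2019], the learner is told neither which task is active nor when it changes. Adaptive CL [Anonymous, n.d.] adds recurrence: a stream of $T$ samples has $k$ segments drawn from $m$ distinct tasks. That work sets two goals, low regret and convergence of the stored knowledge to the ground truth. Its LEARN algorithm keeps a slow density over models. When $k=o(T/\log T)$, this density places on the optimal model of each task a mass that converges to the frequency of the task.

The convergence proof goes through regret, so the best error it can certify is of order $\sqrt{k/T}$. One might expect much better. After a switch, an online predictor must wait for evidence before it reacts, whereas knowledge can be assembled afterwards from every visit to every task. Indeed, if the boundaries are revealed, a classical moment argument reduces the long-run error to order $k/T$, even with task identities hidden. It is natural to hope that a careful bias correction does the same without boundaries.

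We show that no such correction exists. A few rarely used tasks can imitate the data of another task exactly, using very few switches. Imitations can be nested inside each other, and every three additional tasks reduce their cost to its square root. We also show that nesting cannot be more than exponentially effective, by giving a learner that beats the regret rate for every $m$. Table 1 summarizes the consequences for long streams.

Table 1: Worst-case knowledge error as $T\to\infty$ with $k/T\to\rho$ small and $m\ge4$ fixed. The notation $2^{-\Theta(m)}$ means that there are upper and lower bounds of this form.

| Tasks | Boundaries given | Boundaries hidden |
|---|---|---|
| Arbitrary | $\Theta(\rho)$ | $\rho^{1/2+2^{-\Theta(m)}}$ |
| Separated by a small $\Delta\ge\sqrt\rho$ | $O(\rho)$ | $\rho\,\Delta^{-1+2^{-\Theta(m)}}$ |

### 1.1 Main contributions

• We prove a lower bound on knowledge in Adaptive CL that holds for unlimited memory and computation (Theorem 3.2). It shows that the slow density of LEARN is minimax optimal up to logarithms and an exponent that is exponentially small in $m$.

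• We give a learner, SIFT, whose knowledge error is polynomially smaller than the minimax regret per round (Theorem 3.1). It needs no separation between tasks, no minimum segment length, no model of the switches, and no knowledge of $k$.

• We establish a polynomial gap between learning with and without boundaries. The gap is present from four tasks on, and it approaches a square root as $m$ grows (Proposition 3.3). For separated tasks, we determine the cost of each hidden switch to the same precision (Proposition 3.4).

### 1.2 Related work

**Learning with recurring tasks** Regret against a small pool of recurring models was bounded by Bousquet and Warmuth [2002]. Later work treats kernel classes [Herbster et al., 2020] and computational limits [Assos et al., 2026]. Gafni et al. [2026] study online tracking of recurring means and identify contamination of stored data as the main obstacle to reusing it. Their lower bound concerns online loss and does not restrict what can be recovered in hindsight. To our knowledge, the best previous guarantee on knowledge in Adaptive CL is the one implied by regret.

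**Mixtures and hidden regimes** With known boundaries, the stream becomes a mixture with grouped observations. Groups of size $2m-1$ identify such a mixture [Rabani et al., 2014, Vandermeulen and Scott, 2019], and rates are studied by Tian et al. [2017] and Wei and Nguyen [2022]. Minimax exponents for finite mixtures are of order $1/m$ [Heinrich and Kahn, 2018], in contrast to the exponent $2^{-\Theta(m)}$ found here. Results without boundaries typically assume Markov switching [Gassiat et al., 2016, Abraham et al., 2023] or well-spaced changes. Under the latter assumption, Müller and Stadtmüller [1999] and Hao et al. [2023] remove the bias of variance estimates by combining lags with signed weights. Adaptive CL makes neither assumption.

**Techniques** SIFT is a minimum-distance estimator in the spirit of Yatracos [1985]. Its analysis adapts the interpolation recursion of Neville [1934] and uses cyclic time as in Hao et al. [2023]. The first step of our lower bound combines moment matching with a standard argument for contamination models [Chen et al., 2018]. Complex analysis has been used for related inverse problems, for example by Polyanskiy et al. [2017]. The new ingredients are the two recursions over time scales.

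## 2 PROBLEM FORMULATION

We consider a finite model class $\Theta$ with $\log|\Theta|\le d$ and a loss $l(\theta,x)\in[0,1]$. Compact Lipschitz classes reduce to this case through a net. A *task* is a distribution $P$ of the data. Its risk and the distance between two tasks are
$$R_P(\theta)\triangleq\mathbb E_{X\sim P}\,l(\theta,X),\qquad \operatorname{dist}(P,P')\triangleq\max_\theta|R_P(\theta)-R_{P'}(\theta)|.$$

An *environment* is a sequence of tasks $\sigma=(\mathcal D_1,\dots,\mathcal D_T)$. It generates independent samples $X_t\sim\mathcal D_t$. A *segment* is a maximal run of one task. Let $\mathcal E(T,k,m)$ be the set of environments with at most $k$ segments and at most $m$ distinct tasks. Let $\nu_\sigma$ be the distribution of $\mathcal D_t$ for a uniformly random $t$.

After seeing the stream, the learner outputs its knowledge, which is a distribution $g$ on $\Theta$. The *knowledge error* is the excess risk under the best assignment of this knowledge to the tasks:
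$$\mathcal K(g,\sigma)\triangleq\min\ \mathbb E\Big[R_P(\theta)-\min_{\theta'}R_P(\theta')\Big],$$
where the minimum is over all couplings of $P\sim\nu_\sigma$ and $\theta\sim g$. If each task has a unique optimal model, then $\mathcal K=0$ exactly when $g$ is the frequency distribution of these models. This is the limit in Proposition 3.2 of Anonymous [n.d.].

**Question 2.1 (Optimal Knowledge).** How large is the minimax error
$$\mathcal K^*(T,k,m)\triangleq\inf_{\text{learner}}\ \sup_{\sigma\in\mathcal E(T,k,m)}\mathbb E\,\mathcal K(g,\sigma)\,?$$

Regret provides a baseline. Let $g$ be the time average of the distributions played by an online learner. Coupling through a uniform time shows that $\mathbb E\,\mathcal K\le\mathbb E[\mathrm{Regret}_T]/T$. The slow density of LEARN is within total variation $(k+1)/T$ of this average, so its regret bound gives a knowledge error of $\tilde O(\sqrt{(md+k)/T})$. This route cannot go below $\sqrt{k/T}$. Two coins with means of order $\pm\sqrt{k/T}$, chosen at random in each of $k$ blocks, already force regret of order $\sqrt{kT}$.

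**Question 2.2 (Value of Boundaries).** Define
$$\operatorname{Floor}(\rho,m)\triangleq\limsup_{T\to\infty}\mathcal K^*(T,\lfloor\rho T\rfloor,m).$$
Let $\operatorname{Floor}^{\rm bd}(\rho,m)$ be the same quantity for learners that are given the segment boundaries, but not the task identities. How do the two compare?

All our lower bounds concern the *coin problem*, in which $\theta,x\in\{-1,1\}$ and $l(\theta,x)=\mathbb 1(\theta\ne x)$. Here a task is determined by its mean $p\in[-1,1]$. By randomized rounding, the bounds also hold for $\Theta=[-1,1]$ with the loss $(1-\theta x)/2$, which satisfies the assumptions of LEARN. Throughout, $C_m$ and $c_m$ denote positive constants that depend only on $m$ and may change between lines.

## 3 THE SIFT ALGORITHM AND THE LIMITS OF KNOWLEDGE

Section 3.1 describes SIFT (SImplest Fit of Tasks). Section 3.2 addresses Question 2.1, and Section 3.3 addresses Question 2.2. All proofs are in the Appendix.

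### 3.1 Algorithm description

SIFT summarizes the stream by statistics at many time scales. It then looks for the explanation with the fewest switches. Time indices are taken modulo $T$.

Fix $\theta\in\Theta$, a window length $1\le n\le T$ and an integer $0\le c\le n$. The corresponding *feature* is
$$\xi_{\theta,n,c}(t)\triangleq\mathbb E_B\operatorname{clip}\Big(\frac{B_t+\dots+B_{t+n-1}-c}{4\sqrt n}\Big).$$
Here the $B_s$ are independent Bernoulli variables with means $l(\theta,X_s)$, and $\operatorname{clip}$ truncates to $[-1,1]$. A *probe* is a product
$$U(t)=\prod_{i=1}^j\xi_{\theta_i,n_i,c_i}(t+s_i),\qquad 1\le j\le2m-1,$$
whose offsets $0\le s_i<T$ make the windows disjoint. Its *sensitivity* is $|U|_*\triangleq\sum_i\sqrt{n_i}$. Let $\mathcal U$ be the set of all probes.

**Algorithm 1** SIFT: SImplest Fit of Tasks

> **Input** Stream $X_1,\dots,X_T$, bound $m$ on the number of tasks, tolerance $\lambda=\sqrt{\log(2T|\mathcal U|)/T}$.
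>
> 1: **Probing:** compute $\bar U=\frac1T\sum_tU(t)$ for every $U\in\mathcal U$.
>
> 2: **Fitting:** among environments $\sigma'$ with at most $m$ tasks such that $|\bar U-\mathbb E_{\sigma'}\bar U|<\lambda|U|_*$ for all $U$, choose one, $\hat\sigma$, with the fewest segments. If there is none, output any $g$.
>
> 3: **Consolidation:** output the distribution $g$ of a minimizer of $R_P$, where $P\sim\nu_{\hat\sigma}$.

To see why these probes suffice, consider an elimination tournament among the true and the fitted tasks. Each round examines the two most distant remaining tasks on a fresh window and eliminates one of them. A window too short to distinguish them still gives an unbiased elimination, provided that the two outcomes receive signed weights. The weights are large, however, and they amplify the damage when a switch falls inside a window. We therefore use short windows in early rounds, where a switch would be most harmful, and longer windows later. Each additional round roughly squares the amplification.

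### 3.2 Theoretical analysis and insights into knowledge

Define
$$\underline\varepsilon_m\triangleq\frac1{2\cdot4^m},\qquad\overline\varepsilon_m\triangleq\min\Big\{\frac1{2m-5},\ 2^{-\lfloor(m-1)/3\rfloor}\Big\},\qquad d_T\triangleq2m+\lceil d+\log T\rceil.$$

**Theorem 3.1 (Upper bound).** *Let $m\ge2$ and $d_T\le k\le T$. For every loss and every $\sigma\in\mathcal E(T,k,m)$, the output of Algorithm 1 satisfies*
$$\mathbb E\,\mathcal K(g,\sigma)\le C_m\sqrt{\frac kT}\,\min\Big\{\frac k{d_T},\frac Tk\Big\}^{-\underline\varepsilon_m}.$$

**Knowledge is easier than prediction.** Whenever $d_T\ll k\ll T$, the error is of smaller order than the minimax regret per round. For $k<d_T$, applying the theorem with $k=d_T$ gives the usual statistical rate $\sqrt{d_T/T}$.

The exponent $\underline\varepsilon_m$ may look like an artifact of repeated squaring. The next theorem shows that its exponential decay is necessary.

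**Theorem 3.2 (Lower bound).** *Let $m\ge4$, and suppose that $M\triangleq\min\{k,T/k\}$ is sufficiently large in terms of $m$. For the coin problem,*
$$\mathcal K^*(T,k,m)\ge c_m\sqrt{\frac kT}\,M^{-\overline\varepsilon_m}(\log M)^{-m}.$$

**Hindsight helps very little.** If $k\ge d_T^2$, the minimum in Theorem 3.1 is at least $\sqrt M$. The two theorems then show that the worst-case minimax error is $\sqrt{k/T}\,M^{-\varepsilon}$, where
$$4^{-m-1}-o(1)\le\varepsilon\le2^{-\lfloor(m-1)/3\rfloor}+o(1)\qquad(M\to\infty).$$

**Rare tasks can hide a frequent one.** The proof builds two random environments whose data have exactly the same distribution. A certain task occupies a constant fraction of the time in one of them and never appears in the other. The difference is covered up by rare bursts of other tasks. The traces of those bursts are covered up by rarer and faster bursts, and so on.

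### 3.3 The value of task boundaries

**Proposition 3.3 (Square-root gap).** *Let $m\ge4$, and let $\rho$ be sufficiently small in terms of $m$. Then*
$$\frac\rho{32}\le\operatorname{Floor}^{\rm bd}(\rho,m)\le2m\rho,\qquad\frac{c_m\,\rho^{1/2+\overline\varepsilon_m}}{\log^m(1/\rho)}\le\operatorname{Floor}(\rho,m)\le C_m\,\rho^{1/2+\underline\varepsilon_m}.$$
*The upper bounds hold for every loss, and the lower bounds hold for the coin problem.*

**More data cannot replace boundaries.** Up to logarithms, the floor without boundaries is at least of order $\rho^{5/6}$ for four tasks and $\rho^{17/30}$ for ten. To reach error $\eta$, a learner with boundaries needs segments of average length about $1/\eta$. Without boundaries and with many tasks, it needs nearly $1/\eta^2$.

A gap remains when the tasks are far enough apart to be recognized within a segment of average length. Let $\operatorname{Floor}_\Delta$ be the floor without boundaries over environments whose distinct tasks are at distance at least $\Delta$, with $\Delta$ known.

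**Proposition 3.4 (Separated tasks).** *Let $m\ge4$, let $\Delta$ be sufficiently small in terms of $m$, and let $0<\rho\le\Delta^2$. Then*
$$c_m\,\rho\,\Delta^{-1+4\overline\varepsilon_m}\le\operatorname{Floor}_\Delta(\rho,m)\le C_m\,\rho\,\Delta^{-1+4^{1-m}}.$$
*The upper bound holds for every loss, and the lower bound holds for the coin problem.*

**Contamination cannot be corrected afterwards.** Locating a switch between two tasks at distance $\Delta$ can misassign about $\Delta^{-2}$ samples, at a cost of $\Delta$ each. Proposition 3.4 shows that the best correction removes only a factor $\Delta^{2^{-\Theta(m)}}$ of this cost, however often the tasks recur.

## 4 CONCLUSION

We determined the minimax knowledge error of Adaptive CL up to the constant in the exponent $2^{-\Theta(m)}$, and showed that hiding the task boundaries costs almost a square root. The base of the exponential remains open between $2^{1/3}$ and $4$. Our lower bounds also do not decide whether boundaries matter for two or three tasks. The results are information-theoretic: the constants depend on $m$, and the fitting step of SIFT is an exhaustive search.

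## REFERENCES

K. Abraham, E. Gassiat, and Z. Naulet. Fundamental limits for learning hidden Markov model parameters. *IEEE Transactions on Information Theory*, 2023.

R. Aljundi, K. Kelchtermans, and T. Tuytelaars. Task-free continual learning. In *CVPR*, 2019.

Anonymous. Adaptive continual learning: Rapid adaptation and knowledge refinement. Manuscript under double-blind review, n.d.

A. Assos, A. Brahmbhatt, and E. Hazan. Tracking a small set of experts in online convex optimization. *arXiv:2610.20416*, 2026.

O. Bousquet and M. K. Warmuth. Tracking a small set of experts by mixing past posteriors. *Journal of Machine Learning Research*, 2002.

M. Chen, C. Gao, and Z. Ren. Robust covariance and scatter matrix estimation under Huber's contamination model. *Annals of Statistics*, 2018.

T. Gafni, G. Iyengar, and A. Zeevi. Data reuse in non-stationary learning. *arXiv:2610.10340*, 2026.

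E. Gassiat, A. Cleynen, and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing*, 2016.

N. Hao, Y. S. Niu, and H. Xiao. Equivariant variance estimation for multiple change-point model. *Electronic Journal of Statistics*, 2023.

P. Heinrich and J. Kahn. Strong identifiability and optimal minimax rates for finite mixture estimation. *Annals of Statistics*, 2018.

M. Herbster, S. Pasteris, and L. Tse. Online multitask learning with long-term memory. In *NeurIPS*, 2020.

H.-G. Müller and U. Stadtmüller. Discontinuous versus smooth regression. *Annals of Statistics*, 1999.

E. H. Neville. Iterative interpolation. *Journal of the Indian Mathematical Society*, 1934.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. In *COLT*, 2017.

Y. Rabani, L. J. Schulman, and C. Swamy. Learning mixtures of arbitrary distributions over large discrete domains. In *ITCS*, 2014.

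K. Tian, W. Kong, and G. Valiant. Learning populations of parameters. In *NeurIPS*, 2017.

R. A. Vandermeulen and C. D. Scott. An operator theoretic approach to nonparametric mixture models. *Annals of Statistics*, 2019.

Y. Wei and X. Nguyen. Convergence of de Finetti's mixing measure in latent structure models for observed exchangeable sequences. *Annals of Statistics*, 2022.

Y. G. Yatracos. Rates of convergence of minimum distance estimators and Kolmogorov's entropy. *Annals of Statistics*, 1985.

## A THEORETICAL ANALYSIS

### A.1 PROOF OF THEOREM 3.1

*Proof.* Write $N=2m$ and $\rho=k/T$. For a formal combination of probes $F=a_0+\sum_Ua_UU$, define
$$|F|_1\triangleq|a_0|+\sum_U|a_U|,\qquad|F|_*\triangleq\sum_U|a_U|\,|U|_*.$$
Features lie in $[-1,1]$, so $|F(t)|\le|F|_1$ for all data. If $F$ and $G$ use disjoint windows, then
$$|FG|_1\le|F|_1|G|_1,\qquad|FG|_*\le|F|_*|G|_1+|F|_1|G|_*.\tag{1}$$
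Lemma A.1 constructs one round of the tournament, and Lemma A.2 combines the rounds.

**Lemma A.1.** *Let $S$ be a finite set of tasks with diameter $D>0$, and let $1\le n\le\min\{T,D^{-2}\}$. There are distinct $P^-,P^+\in S$ and an affine function $w$ of one feature of length $n$ such that*
$$|w|_1,\ |1-w|_1\le\frac{12}{D\sqrt n},\qquad|w|_*\le\frac6D.$$
*If the whole window is drawn from one task $P\in S$, then $\mathbb Ew\in[0,1]$. This mean is $0$ for $P=P^-$ and $1$ for $P=P^+$.*

*Proof.* Choose $P^\pm$ and $\theta$ so that $p^\pm\triangleq R_{P^\pm}(\theta)$ satisfy $p^+-p^-=D$. Since $D$ is the diameter, $R_P(\theta)\in[p^-,p^+]$ for all $P\in S$. Put
$$c=\lfloor np^-\rfloor,\qquad\chi(x)=\operatorname{clip}\Big(\frac{x-c}{4\sqrt n}\Big),\qquad\Phi(p)=\mathbb E\,\chi(\mathrm{Bin}(n,p)).$$
Under task $P$, the feature $\xi=\xi_{\theta,n,c}$ has mean $\Phi(R_P(\theta))$.

We have $\Phi'(p)=n\,\mathbb E[\chi(Y+1)-\chi(Y)]$ with $Y\sim\mathrm{Bin}(n-1,p)$, and $\chi$ is nondecreasing. By Chebyshev's inequality, $|Y-(n-1)p|\le\sqrt n$ with probability at least $3/4$. For $p\in[p^-,p^+]$, both $Y$ and $Y+1$ are then within $2\sqrt n+2\le4\sqrt n$ of $c$. Hence $\Phi'\ge3\sqrt n/16\ge\sqrt n/6$ on this interval. The function
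$$w=\frac{\xi-\Phi(p^-)}{\Phi(p^+)-\Phi(p^-)}$$
has all the stated properties. □

**Lemma A.2 (Signed tournament).** *Let $\beta\ge1$ and $\delta>0$ satisfy $\delta\beta^{2^{N-2}}\le1$ and $N(\delta\beta)^{-2}\le T$. Let $A$ be a set of at most $N$ tasks, and let $\varphi:A\to\mathbb R$ be 1-Lipschitz. There is a combination of probes $F$ with $|F|_*\le C_m\beta^{2^{N-1}-1}$ such that every environment $\sigma$ with tasks in $A$ and at most $k$ segments satisfies*
$$\Big|\frac1T\sum_t\mathbb E_\sigma F(t)-\int\varphi\,d\nu_\sigma\Big|\le C_m\Big(\delta+\frac\rho{\delta\beta}\Big).$$
*The summand $\delta$ can be omitted if every three elements of $A$ have diameter at least $\delta$.*

*Proof.* Put $b_j=\beta^{2^j-1}$, so that $b_0=1$ and $b_j=\beta b_{j-1}^2$. We define $F_S$ recursively for nonempty $S\subseteq A$ and take $F=F_A$.

Let $|S|=j+1$, and let $D$ be the diameter of $S$. Call $S$ a *leaf* if $D=0$, or if $j\ge2$ and $D<\delta$. For a leaf, let $F_S$ be the value of $\varphi$ at any element of $S$. Otherwise put
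$$n=\big\lfloor\max\{D,\ \delta\beta b_{j-1}\}^{-2}\big\rfloor.$$
Then $n\ge1$, because $D\le1$ and $\beta b_{j-1}\le\beta^{2^{N-2}}$. Take $w$ and $P^\pm$ from Lemma A.1, let $S'=S\setminus\{P^-\}$ and $S''=S\setminus\{P^+\}$, and set
$$F_S(t)=w(t)\,F_{S'}(t+n)+(1-w(t))\,F_{S''}(t+n).\tag{2}$$
The recursion has depth at most $N-1$, and each window has length at most $(\delta\beta)^{-2}$. The windows along each branch are thus disjoint modulo $T$, so $F_S$ is a combination of probes.

*Size.* We show by induction on $j$ that, for every $P\in S$,
$$|F_S-\varphi(P)|_1\le C_m\max\{D,\delta\}\,b_j,\qquad|F_S|_*\le C_mb_j.\tag{3}$$
The constant may grow at each of the at most $N$ levels. For a leaf, (3) is immediate.

For any other $S$, both children satisfy
$$|F_{S'}-\varphi(P)|_1,\ |F_{S''}-\varphi(P)|_1\le C_mDb_{j-1}.$$
When $j=1$, this holds because the children are singletons. When $j\ge2$, it follows from the induction hypothesis, the Lipschitz property, and $D\ge\delta$. Subtracting $\varphi(P)$ in (2) and applying (1) gives
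$$|F_S-\varphi(P)|_1\le C_mb_{j-1}/\sqrt n.\tag{4}$$
The choice of $n$ gives
$$1/\sqrt n\le\sqrt2\max\{D,\delta\}\,b_j/b_{j-1},\tag{5}$$
which proves the first part of (3). Applying (1) again,
$$|F_S|_*\le C_mb_{j-1}+\frac{12}{D\sqrt n}\big(|F_{S'}|_*+|F_{S''}|_*\big).$$
The last term vanishes for $j=1$. For $j\ge2$, it is at most $C_mb_j$ by (5) and $D\ge\delta$. This proves (3).

*Bias.* Define
$$\operatorname{bias}(S)\triangleq\frac1T\sum_{t:\,\mathcal D_t\in S}\big|\mathbb E_\sigma F_S(t)-\varphi(\mathcal D_t)\big|.$$
For a leaf this is at most $\delta$. Under the last condition of the lemma it is zero, because every leaf then has $D=0$.

Now let $S$ be any other set, and consider a time with $\mathcal D_t=\dots=\mathcal D_{t+n}=P\in S$. In each product in (2), the two factors are independent. By Lemma A.1, $\mathbb E_\sigma F_S(t)$ is a convex combination of $\mathbb E_\sigma F_{S'}(t+n)$ and $\mathbb E_\sigma F_{S''}(t+n)$. A child that does not contain $P$ has weight zero. These times therefore contribute at most $\operatorname{bias}(S')+\operatorname{bias}(S'')$.

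There are at most $k$ cyclic change points, so at most $nk$ times remain. By (4), they contribute at most
$$C_m\,\rho\sqrt n\,b_{j-1}\le C_m\,\rho/(\delta\beta).$$
Summing over the at most $2^N$ nodes of the recursion proves the lemma. □

We return to the theorem. Changing one sample changes a feature of length $n$ by at most $1/(4\sqrt n)$, for at most $n$ values of $t$. It therefore changes $\bar U$ by at most $|U|_*/(4T)$. McDiarmid's bounded differences inequality gives
$$\mathbb P\big(|\bar U-\mathbb E_\sigma\bar U|\ge\lambda|U|_*\big)\le2\exp(-32\lambda^2T)\le\frac1{T|\mathcal U|}.$$
Thus, with probability at least $1-1/T$, the true environment is feasible in the fitting step. On this event, $\hat\sigma\in\mathcal E(T,k,m)$ and
$$|\mathbb E_\sigma\bar U-\mathbb E_{\hat\sigma}\bar U|\le2\lambda|U|_*\quad\text{for all }U\in\mathcal U.\tag{6}$$
Since $|\mathcal U|\le(1+|\Theta|(T+1)^3)^N$, we have $\lambda\le C_m\sqrt{d_T/T}$.

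A minimizer of $R_{P'}$ has excess risk at most $2\operatorname{dist}(P,P')$ on $P$. Hence $\mathcal K(g,\sigma)$ is at most twice the Wasserstein distance between $\nu_\sigma$ and $\nu_{\hat\sigma}$. By Kantorovich duality, this distance equals $\int\varphi\,d(\nu_\sigma-\nu_{\hat\sigma})$ for a 1-Lipschitz $\varphi$ on the union $A$ of the two task sets. We apply Lemma A.2 to both environments and use (6). For all admissible $\beta$ and $\delta$, this gives
$$\mathcal K(g,\sigma)\le C_m\Big(\delta+\frac\rho{\delta\beta}+\beta^{2^{N-1}-1}\sqrt{\frac{d_T}T}\Big).\tag{7}$$

Finally, put
$$M'=\min\{k/d_T,\ T/k\}\ge1,\qquad\beta=(M')^{1/(2^N-1)},\qquad\delta=\sqrt{\rho/\beta}.$$
These values are admissible, because $\delta^2\beta^{2^{N-1}}\le\rho M'\le1$ and $N(\delta\beta)^{-2}\le NT/k\le T$. The second term in (7) equals $\delta$. The third is $\sqrt{M'/\beta}\sqrt{d_T/T}\le\delta$. Moreover, $\delta\le\sqrt\rho\,(M')^{-\underline\varepsilon_m}$. The failure event adds at most $1/T$, which is absorbed in the bound. □

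### A.2 PROOF OF THEOREM 3.2

*Proof.* Throughout, $M$ is sufficiently large in terms of $m$, and $L$ is an integer in $[100T/k,\,200T/k]$.

We identify each coin with its mean. A *schedule* $z\in[-1,1]^n$ generates data $y\in\{-1,1\}^n$ with density
$$\pi_z(y)=\prod_{t=1}^n(1+z_ty_t)$$
with respect to the uniform distribution. Means and norms $\|\cdot\|_2$ of functions of $y$ refer to this distribution. We write $\pi_p^{(n)}$ for the density of the constant schedule $p$. The formula also makes sense for complex $p$, and
$$\|\pi_p^{(n)}\|_2^2=(1+|p|^2)^n.\tag{8}$$

The *cost* of a schedule is the minimum of $k$ and its number of segments. A density is *realizable over $A$ at cost $K$* if it equals $\mathbb E_z\pi_z$ for a random schedule with entries in $A$ and expected cost at most $K$. We use three facts.

- Mixing densities averages their costs.
- The cost of a tensor product is at most the sum of the costs.
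- Every density on at most $L$ coordinates is realizable over $\{-1,1\}$ at cost $\min\{k,L\}\le200M$. To see this, draw $y$ from the density and use $z=y$ as the schedule.

Let $f(\sigma)$ be the fraction of times at which the task is negative. If all tasks of $\sigma$ satisfy $|p|\ge\gamma$, then
$$\mathcal K(g,\sigma)\ge\gamma\,|g(-1)-f(\sigma)|,\tag{9}$$
because every coupling mismatches the signs with probability at least $|g(-1)-f(\sigma)|$.

**Lemma A.3 (Two worlds).** *Consider two random schedules of length $L$. Suppose that each takes values in a fixed set of at most $m$ tasks, that each has expected cost at most $2$, and that both generate the same density. Suppose that their expected fractions of negative entries differ by at least $c_0$. If $k$ is large in terms of $c_0$, then for every estimator $\hat f$ there is a $\sigma\in\mathcal E(T,k,m)$ over one of the two task sets with $\mathbb E|\hat f-f(\sigma)|\ge c_0/20$.*

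*Proof.* In each world, concatenate $\lceil T/L\rceil$ independent copies of the schedule and truncate at time $T$. The data have the same distribution in both worlds, and so does $\hat f$. In one of the worlds, $\hat f$ is therefore at distance at least $c_0/2$ from that world's expected fraction with probability at least $1/2$.

By Markov's inequality for the cost, the environment has more than $k$ segments with probability at most $2\lceil T/L\rceil/k\le0.1$. There are at least $k/200-1$ complete blocks. By Chebyshev's inequality, $f(\sigma)$ is within $c_0/4$ of the expected fraction with probability at least $0.9$. Thus, with probability at least $0.3$, we have both $\sigma\in\mathcal E(T,k,m)$ and $|\hat f-f(\sigma)|\ge c_0/4$. □

By (9), it suffices to build two such worlds with $c_0\ge c_m$ whose tasks satisfy $|p|\ge\gamma$, where
$$\gamma\ge c_mL^{-1/2}M^{-\overline\varepsilon_m}(\log M)^{-m}.\tag{10}$$
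We give one construction for each term in $\overline\varepsilon_m$. In both, distinct tasks are also at distance at least $\gamma$, and the two task sets share a positive task. These properties are used in Section A.4.

**One time scale.** Put $r=2m-5$ and $p_i=(i-\frac12)\delta$ for $0\le i\le r$, where $\delta=c_mL^{-1/2}M^{-1/r}$. Define
$$Q_0=2^{1-r}\sum_{i\text{ even}}\binom ri\pi_{p_i}^{(L)},\qquad Q_1=2^{1-r}\sum_{i\text{ odd}}\binom ri\pi_{p_i}^{(L)}.$$
Their difference is a multiple of an $r$-th finite difference in $p$. By (8) and Cauchy's estimate, $\|\partial_p^r\pi_p^{(L)}\|_2\le C_mL^{r/2}$ for $|p|\le L^{-1/2}/2$. So the common mean $\tau$ of $(Q_0-Q_1)_+$ and $(Q_1-Q_0)_+$ is at most $C_m(\delta\sqrt L)^r$. For a small enough constant in $\delta$, we get $\tau\le1/(200M)$. The two worlds are the two sides of the identity
$$\frac{Q_0+(Q_1-Q_0)_+}{1+\tau}=\frac{Q_1+(Q_0-Q_1)_+}{1+\tau},$$
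with the positive parts realized over $\{-1,1\}$.

Each world uses at most $(r+1)/2+2=m$ tasks and has expected cost at most $2$. The expected negative fraction is at least $2^{-r}$ on the left and at most $\tau$ on the right. We may take $\gamma=\delta/2$. This gives the exponent $1/(2m-5)$, and in particular proves the theorem for $4\le m\le6$.

**Nested time scales.** For $m\ge7$, we replace the expensive $\pm1$ schedules by cheaper imitations. The next lemma allows us to pass from nonnegative to signed mixing weights.

**Lemma A.4 (Extrapolation).** *Let $\Psi$ be a polynomial map from $\mathbb C^q$ to a finite-dimensional complex normed space. Suppose that $\|\Psi\|\le1$ on $[0,1]^q$, and that $\|\Psi(h)\|\le\Gamma$ whenever all $|h_j|\le2$, where $\Gamma\ge e$. Then $\|\Psi(h)\|\le e^{2q}$ whenever all $|h_j|\le(\log\Gamma)^{-2}$.*

*Proof.* For $h\in\mathbb C$, let $G(h)=\log|\zeta|$, where $\zeta$ is a root of $(\zeta+\zeta^{-1})/2=1-2h$ with $|\zeta|\ge1$. The function $G$ is continuous, harmonic off $[0,1]$, and zero on $[0,1]$. On the circle $|h|=2$ it is at least $\log3>1$. Solving for $\zeta$ gives $|\zeta|\le(\sqrt{|h|}+\sqrt{1+|h|})^2$, so $G(h)\le2\sqrt{|h|}$.

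Suppose that a polynomial map $\psi$ of one variable has norm at most $a\ge1$ on $[0,1]$ and at most $\Gamma$ on $|h|=2$. The function $\log\|\psi\|-G\log\Gamma$ is subharmonic on the slit disc and is at most $\log a$ on its boundary. By the maximum principle, $\|\psi(h)\|\le a\,\Gamma^{G(h)}\le ae^2$ for $|h|\le(\log\Gamma)^{-2}$. Apply this to the $q$ variables in turn. □

Put $I=\lfloor(m-7)/3\rfloor$ and
$$u=\big\lceil(200M)^{2^{-I-2}}\big\rceil,\qquad K_i=u^{2^{I+2-i}}\quad(0\le i\le I).$$
Then $200M\le K_0\le C_mM$, $K_{i+1}=\sqrt{K_i}$ and $K_I=u^4$. For large $M$, we have $u\ge6$ and $K_1\cdots K_I=K_0/u^4\le100T/k$. We can therefore choose $L$ to be a multiple of $K_1\cdots K_I$. Define integer block lengths by $L_I=L$ and $L_{i+1}=K_{i+1}L_i$.

Let $\Gamma=8e^2K_0$, and let $C_0\ge1$ be the absolute constant determined in Lemma A.5. Define
$$a_0=L_0^{-1/2},\qquad\delta_i=a_iK_i^{-1/4},\qquad a_{i+1}=\frac{\delta_i}{7C_0\log^2\Gamma},$$
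$$A_0=\{-1,0,1\},\qquad A_{i+1}=A_i\cup\{\delta_i,2\delta_i,3\delta_i\}.$$
Since $K_i^{1/4}=K_{i+1}^{1/2}$, it follows that
$$a_i=L_i^{-1/2}(7C_0\log^2\Gamma)^{-i}\qquad(0\le i\le I).\tag{11}$$

Let $\mathcal Q_i$ be the set of densities $Q$ on $L_i$ coordinates that are realizable over $A_i$ at cost $2K_i$ and satisfy $\|Q\|_2\le2$. This set is convex and contains the constant $1$. For a complex function $H$, define
$$\|H\|_{(i)}\triangleq\inf\Big\{\sum_j|c_j|:\ H=\sum_jc_jQ_j,\ c_j\in\mathbb C,\ Q_j\in\mathcal Q_i\Big\}.$$
This quantity dominates the $L^1$ norm. We claim that
$$\|H\|_{(i)}\le8\,(K_0/K_i)\,\|H\|_2,\tag{12}$$
so that it is a norm. Let $H\ge0$ be nonzero with mean $\bar H$, and put $s=K_i/(K_0\|H\|_2)$. The density $Q=(1-s\bar H)+sH$ mixes the zero schedule with $\pm1$ schedules of total weight $s\bar H\le K_i/K_0$. Its cost is at most $1+K_i$, and $\|Q\|_2\le2$. Hence $Q\in\mathcal Q_i$ and $\|H\|_{(i)}\le2/s$. Splitting a complex $H$ into four nonnegative parts gives (12).

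**Lemma A.5 (Nested imitation).** *The following hold for $0\le i\le I$.*

1. *For all complex $|p|\le a_i$, we have $\|\pi_p^{(L_i)}\|_{(i)}\le e^{14}$.*
2. *For each complex $|p|\le\delta_i$, we can write*
$$\pi_p^{(L_i)}=1+\sum_{j=1}^7c_jV_j,\qquad|c_j|\le C_0\frac{|p|}{\delta_i},\qquad\|V_j\|_2\le K_i^{-1/4}.$$
*Each $1+V_j$ is a density realizable over $A_{i+1}$ at cost $2$, by a schedule that has a negative entry with probability at most $1/K_i$.*

*Proof.* Part 1 for $i=0$ follows from (8) and (12).

*Part 1 implies part 2.* We omit the superscript $(L_i)$. Interpolate $p\mapsto\pi_p$ at the nodes $0,\delta_i,2\delta_i,3\delta_i$. The Lagrange polynomials $\mu_0,\dots,\mu_3$ sum to one, and $\pi_0=1$. With $\Omega(p)=\prod_{j=0}^3(p-j\delta_i)$, Hermite's remainder formula gives
$$\pi_p-1=\sum_{j=1}^3\mu_j(p)(\pi_{j\delta_i}-1)+H_p,\qquad H_p=\frac1{2\pi\mathrm i}\oint_{|\zeta|=a_i}\frac{\Omega(p)}{\Omega(\zeta)}\frac{\pi_\zeta}{\zeta-p}\,d\zeta.$$

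For $j=1,2,3$, we have $\mu_j(0)=0$, so $|\mu_j(p)|\le C|p|/\delta_i$ with an absolute constant $C$. Put $V_j=(\pi_{j\delta_i}-1)/4$. Then $1+V_j$ is a mixture of two constant nonnegative schedules. By (8) and (11),
$$\|V_j\|_2^2\le\frac{\exp(9K_i^{-1/2})-1}{16}\le K_i^{-1/2}.$$

For the remainder, $3\delta_i\le a_i/2$ gives $|\Omega(\zeta)|\ge a_i^4/8$ and $|\zeta-p|\ge a_i/2$. Also $|\Omega(p)|\le24|p|\delta_i^3$. Part 1 and $(\delta_i/a_i)^4=1/K_i$ now give
$$\|H_p\|_{(i)}\le384\,e^{14}\,\frac{|p|}{\delta_iK_i}.$$
Take a nearly optimal representation of $H_p$, and group the positive and negative parts of the real and imaginary parts of its coefficients. By convexity of $\mathcal Q_i$, we obtain $H_p=\sum_{j=4}^7c_j'Q_j$ with $Q_j\in\mathcal Q_i$ and $|c_j'|\le2\|H_p\|_{(i)}$. Since $H_p$ has mean zero, $\sum_jc_j'=0$. We may therefore take
$$V_j=\frac{Q_j-1}{2K_i},\qquad c_j=2K_ic_j'\qquad(4\le j\le7).$$
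The density $1+V_j$ uses the schedule of $Q_j$ with probability $1/(2K_i)$, and the zero schedule otherwise. Its cost is at most $2$, and $\|V_j\|_2\le1/K_i$. This proves part 2 with an absolute constant $C_0$. The only property of $a_i$ used, besides part 1, was $a_i\le L_i^{-1/2}$, so the choice of $C_0$ is not circular.

*Part 2 implies part 1 for $i+1$.* Fix $|p|\le a_{i+1}$, and take $c_j$ and $V_j$ from part 2. Put $n=K_{i+1}$, so that $\|V_j\|_2^2\le1/n$. Define
$$\Psi(h)=\Big(1+\frac17\sum_{j=1}^7h_jV_j\Big)^{\otimes n}.$$
The $V_j$ have mean zero, so $\|\Psi(h)\|_2^2\le(1+\max_j|h_j|^2/n)^n$.

For $h\in[0,1]^7$, each tensor factor is a mixture of $1$ and the densities $1+V_j$. Then $\Psi(h)$ is realizable over $A_{i+1}$ at cost $2n$, and $\|\Psi(h)\|_2\le\sqrt e<2$. Hence $\|\Psi(h)\|_{(i+1)}\le1$. When all $|h_j|\le2$, inequality (12) gives $\|\Psi(h)\|_{(i+1)}\le\Gamma$.

Finally, $\pi_p^{(L_{i+1})}=\Psi(7c_1,\dots,7c_7)$, and $|7c_j|\le(\log\Gamma)^{-2}$ by the choice of $a_{i+1}$. Lemma A.4 with $q=7$ completes the induction. □

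We apply part 2 with $i=I$ and $p=-\delta_I$, and take real parts of the coefficients. This expresses $\pi_{-\delta_I}^{(L)}$ as a real combination of the densities $1,1+V_1,\dots,1+V_7$. Moving the negative terms to the left gives
$$\pi_{-\delta_I}^{(L)}+G^-=G^+,\tag{13}$$
where $G^\pm$ are nonnegative combinations of these densities. Both sides have the same total mass $Z\in[1,2+14C_0]$. After division by $Z$, they define two worlds with the same density and with expected cost at most $2$.

Together the worlds use at most $|A_{I+1}|+1=3I+7\le m$ tasks. The expected negative fraction is at least $1/Z$ on the left and at most $1/K_I$ on the right. For large $M$, the difference is at least an absolute constant. Distinct means differ by at least $\delta_I$, because $3\delta_0\le1/2$ and $3\delta_i\le\delta_{i-1}/2$.

It remains to move the task $0$ away from the decision threshold. Replace every mean $p$ by $(p+\delta_I/2)/2$. This amounts to passing each observation through the same binary channel, so the two worlds still have the same density. Negative tasks stay negative, and all other tasks become positive. All means now have absolute value at least $\gamma=\delta_I/4$, and distinct tasks are at distance at least $\gamma$. By (11),
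$$\gamma=\frac{a_I}{4u}\ge c_mL^{-1/2}M^{-2^{-I-2}}(\log M)^{-2I}.$$
Since $I+2=\lfloor(m-1)/3\rfloor$ and $2I\le m$, the better of the two constructions satisfies (10). □

**Remark A.6.** The nested construction also hides the location of a task. Identity (13) has an analogue $\pi_{p_j}^{(L)}+G_j^-=G_j^+$ for any means $p_1,\dots,p_J\in[-\delta_I,0)$. Let world $j$ be proportional to $\pi_{p_j}^{(L)}+G_j^-+\sum_{i\ne j}G_i^+$. All $J$ worlds generate the same density, and each uses at most $m$ tasks. World $j$ contains $p_j$ with frequency at least of order $1/J$, and contains none of the other $p_i$.

### A.3 PROOF OF PROPOSITION 3.3

*Proof.* The bounds on $\operatorname{Floor}$ follow from Theorems 3.1 and 3.2, since both minima tend to $1/\rho$.

The upper bound with boundaries is the classical moment argument. We may assume $2m\rho<1$. Cut each segment into groups of $2m-1$ consecutive samples, discarding at most $(2m-2)k$ samples in total. The groups are independent, and their number tends to infinity. Let $\tilde\nu$ be the distribution of the risk vectors $R_{\mathcal D_t}\in[0,1]^\Theta$ over the retained times. Averages of products of losses within groups estimate all moments of $\tilde\nu$ up to degree $2m-1$, with variance tending to zero uniformly over environments.

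These moments determine $\tilde\nu$ among distributions with at most $m$ atoms. Indeed, two such distributions have at most $2m$ atoms together, and a product of at most $2m-1$ affine functions isolates any one atom. The set of these distributions is compact, so the inverse of the moment map is uniformly continuous. The best moment fit therefore converges to $\tilde\nu$ in Wasserstein distance, uniformly over environments. Outputting its risk minimizers gives an expected error of at most $o(1)+(2m-2)\rho$.

For the lower bound with boundaries, use the task $+1$ except at $\lfloor(k-1)/2\rfloor$ fixed, isolated times. At these times, the first world uses the mean $1/4$. The second draws the mean independently and uniformly from $\{-1/4,3/4\}$. The worlds have the same boundaries and the same distribution of data. Their expected negative fractions are $0$ and $\rho/4-o(1)$. So $\mathbb E|g(-1)-f(\sigma)|\ge\rho/8-o(1)$ in one of them, and (9) with $\gamma=1/4$ gives the claim. □

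### A.4 PROOF OF PROPOSITION 3.4

*Proof.* For the upper bound, restrict the fitting step of SIFT to $\Delta$-separated environments. Any three tasks in the union of the true and fitted task sets include two from the same set, so they have diameter at least $\Delta$. Take $\delta=\Delta$ and $\beta=\Delta^{-4^{1-m}}$. These are admissible in Lemma A.2 for large $T$, and (7) holds without its first term. The last term tends to zero as $T\to\infty$. What remains is $C_m\rho\,\Delta^{-1+4^{1-m}}$.

For the lower bound, write $\varepsilon=\overline\varepsilon_m$ and $\Lambda=\Delta^{-2+4\varepsilon}$. Apply the construction of Section A.2 with $k'=k-1$ segments and horizon $T'=\lfloor\Lambda k'\rfloor$. We have $T'\le T$ because $\rho\le\Delta^2$. As $T\to\infty$, $\min\{k',T'/k'\}$ tends to $\Lambda$. For small $\Delta$, inequality (10) then gives
$$\gamma\ge c_m\Delta^{1-4\varepsilon^2}(\log\Lambda)^{-m}\ge\Delta,$$
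so the tasks are $\Delta$-separated.

Fill the remaining $T-T'$ times with the positive task shared by the two task sets. This adds at most one segment, carries no information, and multiplies the negative fraction by $T'/T$. By Lemma A.3 and (9), the expected knowledge error is at least $c_m\Delta\,T'/T$. This tends to $c_m\rho\,\Delta^{-1+4\varepsilon}$. □
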